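# Hierarchical Learning of Real-Valued Concepts from Noisy Lessons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Sloan showed that any boolean circuit can be learned reliably from a teacher who devotes one lesson to each gate. We study circuits that compute with real numbers, where each example carries one noisy but unbiased reading of one gate. Suppose that the values are bounded, that the gates are smooth and come from a known linearly approximable class, and that the circuit amplifies rounding errors at most polynomially. We show that the circuit can then be learned in polynomial time, at any depth and under any distribution. This covers arbitrary smooth two-input gates with unknown wiring, and neural networks with smooth activations whose pre-activations are taught. With high probability the learned program rarely says "I don't know," and it is accurate on every input on which it answers.

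The learner repeatedly reviews old lessons, and for statistical query learners this is unavoidable: with polynomial resources they need $\Omega(s/\log^4 s)$ passes through $s$ lessons. If one-way functions exist, neither stability nor smoothness can be dropped. In particular, stable ReLU networks cannot then be learned from noisy lessons in polynomial time, although stable tanh networks can.

## 1. Introduction

If one-way functions exist, polynomial-size circuits cannot be learned from random examples [10, 11, 20]. Rivest and Sloan [17] found a modest form of help that removes the obstacle. A teacher presents the gates one at a time, and each example is labeled with the value of the current gate only. The learner must compute the inputs of that gate from what it has already learned. It keeps its errors from compounding by setting aside the instances on which it is unsure.

This works because a bit can be known exactly. Many subconcepts are quantities instead: a probability, a state of a physical system, the input to a neuron. Noisy examples determine a quantity only approximately, on every instance. Each lesson is then learned from slightly wrong inputs, and a constant-factor loss of precision per lesson makes the cost exponential in the depth.

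We ask whether deep numerical computations can nevertheless be taught. Our answers are as follows.

- **Smooth, stable programs can be taught** (Theorem 1). Suppose the values are bounded and the gates have Lipschitz gradients and are approximable from a known small dictionary. Then reliable learning takes time polynomial in the size of the program and in its condition number. We assume nothing about the distribution or the depth, and the gates need not be identifiable.
- **Review is necessary** (Theorem 2). There are smooth, stable programs with $s$ gates for which a learner making polynomially many statistical queries of inverse polynomial tolerance must go through the lessons $\Omega(s/\log^4 s)$ times. This bound is unconditional. In the boolean case one pass is enough.
- **Smoothness is necessary** (Theorem 3). Assume one-way functions exist, and let $\sigma$ be an efficiently computable continuous activation that is $C^2$ on each side of $0$. Stable networks with activation $\sigma$ can be taught in polynomial time if and only if $\sigma$ is differentiable at $0$.

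### 1.1. Earlier Work

When every example shows the whole computation exactly, each gate is a separate supervised problem. This is the basis of results on learning with a chain of thought [13, 21].

The closest result for networks of arbitrary depth is due to Daniely [6]. He shows that residual networks learn hierarchies of boolean labels, each a polynomial threshold function of earlier labels with a margin, when every example carries all the labels. There, as in [17], a sufficiently good approximation to a label is as useful as the label itself. We have no such margin.

Algorithms for nonlinear dynamical systems such as [9] handle real values, but use exactly observed states and exponential stability. We never see an input and an output of a gate together, we see no value exactly, and perturbations need not die out.

Allen-Zhu and Li [1] and Dandi et al. [5] study how later layers of a network can correct earlier features. They use only output labels, and treat special families of targets and distributions. Theorem 2 proves that a related kind of backward correction is forced on every efficient statistical query learner in the lesson model.

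The sources of individual techniques are credited where we use them.

### 1.2. The Rivest–Sloan Model

The target in [17] is a straight-line program $y_1,\dots,y_s$ of two-input boolean gates. An unknown distribution $\mathbf P$ on instances is fixed throughout. Lesson $i$ supplies independent examples $(x,y_i(x))$ with $x\sim\mathbf P$.

The learner outputs a program that may say "I don't know." The program is *reliable* if its other answers are all correct, and *useful* if it says "I don't know" with probability at most $\varepsilon$. With noisy labels, both properties are required to hold with probability $1-\delta$ over the training data.

### 1.3. A Real-Valued Model

Let $X$ be a set of instances, each described by $\mathrm{poly}(n)$ bits. A *program* of size $s$ consists of gates $g_i:X\times[-2,2]^s\to\mathbb R$, where $g_i(x,z)$ depends only on $x$ and $z_1,\dots,z_{i-1}$. Its subconcepts are defined by
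$$y_i(x)=g_i(x,y_1(x),\dots,y_{i-1}(x)),$$
and we assume that they lie in $[-1,1]$. Short vectors are padded with zeros when necessary.

An example from lesson $i$ is a pair $(x,\ell)$ with
$$x\sim\mathbf P,\qquad \mathrm E[\ell\mid x]=y_i(x),\qquad \mathrm E[\ell^2]\le M,$$
where $M\ge1$ is a known bound. Examples are independent. The label may be $y_i(x)$ plus Gaussian noise. It may also be a single bit $\ell=\pm1$, as for probabilistic concepts [15]. Our lower bounds use one-bit labels.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $z\in[-2,2]^k$, the *residual*
$$F(x,z)=\big(z_i-g_i(x,z)\big)_{i\le k}$$
lists the rounding errors that would cause the first $k$ gates to produce $z$.

**Definition.** The program is *$\Lambda$-stable* if for all $x\in X$, $k\le s$ and $z\in[-2,2]^k$,
$$|z-y_{\le k}(x)|\le\Lambda\,|F(x,z)|.\tag{1}$$
It is *$M$-smooth* if every $\nabla_zg_i$ has norm at most $M$ and is $M$-Lipschitz in $z$.

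The learner's prior knowledge of the gates takes the following form.

**Definition.** An *$M$-dictionary* provides, for every $\tau\in(0,1]$, a list $\Phi$ of $d\le M/\tau$ functions $X\times[-2,2]^s\to[-1,1]$. They are computable in time polynomial in $M$, $1/\tau$ and the length of their arguments. The dictionary *covers* a gate $g$ if for every $\tau$ there is a $\theta\in[-M,M]^d$ with $|g-\langle\theta,\Phi\rangle|\le\tau$ everywhere.

**Definition.** An output program $Q$ is *$\varepsilon$-reliable* if for every $x\in X$, either $Q(x)$ is "I don't know" or $|Q(x)-y(x)|\le\varepsilon$. It is *$\varepsilon$-useful* if it says "I don't know" with $\mathbf P$-probability at most $\varepsilon$.

## 2. Outline of the Method

### 2.1. Notation and Examples

For an $M$-smooth program put $L=1+M\sqrt s$. Let $J(x,z)$ be the Jacobian of $F$ with respect to $z$. It is lower triangular with unit diagonal, has norm at most $L$, and is $L$-Lipschitz in $z$.

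Entry $(i,j)$ of $J(x,y(x))^{-1}$ is the derivative of $y_i$ with respect to a perturbation of gate $j$, which is the quantity computed by backpropagation. By the next lemma, polynomial stability of a smooth program just means that these derivatives are polynomially bounded.

**Lemma 1.** *Fix $x$ and $k$ in an $M$-smooth program, and let $J_0=J(x,y_{\le k}(x))$. If (1) holds for this $x$ and $k$, then $\|J_0^{-1}\|\le\Lambda$. Conversely, if $\|J_0^{-1}\|\le\kappa$, then (1) holds for this $x$ and $k$ with $\Lambda=6\sqrt s\,L\kappa^2$.*

*Proof.* For the first claim, let $z$ tend to $y_{\le k}$ along a line.

For the second, note that $\kappa\ge1$ and let $f=|F(x,z)|$. If $f>1/(2L\kappa^2)$, use $|z-y_{\le k}|\le3\sqrt s$. Otherwise we show by induction that $\Delta_j=|z_{\le j}-y_{\le j}|$ is at most $2\kappa f$.

By triangularity, the leading $j\times j$ block of $J_0$ has an inverse of norm at most $\kappa$. The Taylor remainder of the first $j$ residuals has norm at most $L\Delta_{j-1}^2/2$, because the first $j$ gates do not read $z_j$. Hence
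$$\Delta_j\le\kappa\,(f+2L\kappa^2f^2)\le2\kappa f.\qquad∎$$

Here are three families of programs. We take $X\subseteq[-1,1]^n$.

*Two-input gates.* Let each gate be an arbitrary unknown function of an unknown pair of inputs or earlier values. Suppose its value, its gradient, and the Lipschitz constant of its gradient are bounded by $B\ge1$. On each cell of a grid of side $\Theta(\sqrt{\tau/B})$, the gate is within $\tau$ of an affine function. Three features per cell and per pair of variables give a dictionary with $M=O((n+s)^2B)$.

*Noisy boolean circuits.* If $\pm1$ labels are flipped with probability $\nu<1/2$, their means are $\pm(1-2\nu)$. Let each gate first round its arguments by a smooth function that is constant near these two values. This is an instance of the first family, with $J_0=I$. So our model contains the random misclassification setting of [17].

*Neural networks.* A *$\sigma$-network* has gates
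$$y_i=\theta_{i0}+\sum_{j\le n}\theta_{ij}x_j+\sum_{j<i}\big(\theta'_{ij}y_j+\theta''_{ij}\sigma(y_j)\big),$$
with unknown coefficients bounded by $B$. The lessons are thus the pre-activations, and fan-in is unrestricted. Suppose $\sigma$ is computable in polynomial time and $\sigma'$ is Lipschitz. Then the program is $M$-smooth, and scaled and rounded copies of $1,x_j,z_j,\sigma(z_j)$ form an $M$-dictionary covering its gates, with $M=\mathrm{poly}(n,s,B)$.

### 2.2. Why the Direct Approach Fails

Suppose that estimates $\hat y_1,\dots,\hat y_{k-1}$ have error $\alpha$. Regressing the labels of lesson $k$ on $\Phi(x,\hat y(x))$ gives an estimate of $y_k$ with error about $M\alpha$. Repeating this gives a bound exponential in the depth.

Stability does not rescue the argument. It concerns the true gates, whereas the learner composes its fitted ones. The data may lie close to a low-dimensional set, and then a fitted gate can agree with the true gate on the data while having quite different derivatives. Theorem 2 shows that no statistical query method avoids the loss if it takes the lessons once, in order.

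### 2.3. Overview of the Solution

We accept the loss of precision in each new lesson, and then recover it by reviewing all the lessons so far.

A learner who knew the gates could improve an estimate $z$ of $y_{\le k}(x)$ by a gradient step on $|F(x,z)|^2$. Near the truth, stability makes this step a contraction in the Euclidean norm. Our learner cannot take the step, but it knows a linear space of polynomial dimension that contains a good approximation to it. Squared Euclidean error is a sum over the coordinates. So a separate least-squares fit for each lesson does at least as well as the unknown step, and one label per example is enough.

The contraction holds only where the estimate is already close, while least squares controls only the average error. This is where "I don't know" is used. The residuals also lie, approximately, in a known linear space. After the outliers of that space are discarded, a small average residual forces a small residual at every remaining instance.

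Gradient descent on the residual of a trajectory is used for noise reduction in known dynamical systems [16], and similar penalties are used to train networks [4]. Imitating descent steps by a cascade of regressions is the idea of the supervised descent method [22]. Our filter is the outlier test of [2, 8], which is close to the rule for abstaining in linear regression in [18]. What we add is that, in combination, these return the error to a fixed level after every lesson, without the gates ever being identified.

## 3. The Learning Procedure in Detail

The following parameters are fixed once and do not change from lesson to lesson:
$$\gamma=\frac1{4L^2\Lambda^2},\qquad \rho=\min(\gamma,\varepsilon),\qquad T=\left\lceil\frac{\ln(12L)}{2\gamma}\right\rceil,\qquad \varepsilon'=\frac{\varepsilon}{s(T+1)}.$$
Let $\eta$ be the largest power of two with
$$\eta\le\frac{\gamma\rho\sqrt{\varepsilon'}}{12\Lambda L^3},\tag{2}$$
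and put
$$\tau=\eta^2,\qquad \alpha=2\tau/\gamma,\qquad \beta=3L\alpha.$$
Let $\Phi$ be the dictionary at precision $\tau$ and $d$ its length. Let $\theta_i$ be the coefficient vector for $g_i$. The $\theta_i$ appear only in the analysis.

In round $k$ the learner holds an efficiently recognizable set $A\subseteq X$ and an efficiently computable estimate $\hat y:X\to[-1,1]^k$. For a scalar or vector function $f$, write
$$\|f\|_A^2=\mathrm E_{x\sim\mathbf P}\big[\mathbf 1_A(x)\,|f(x)|^2\big].$$

### 3.1. Fitting and Filtering

Let $\mathbf e_j$ denote the $j$th unit vector. Given the current $\hat y$, let $\Psi(x)$ list all products of two entries of
$$1,\quad \hat y(x),\quad \Phi(x,\hat y(x)),\quad \Phi(x,\hat y(x)+\eta\mathbf e_1),\ \dots,\ \Phi(x,\hat y(x)+\eta\mathbf e_k).$$
Put
$$W=1+s(1+dM)(1+2dM/\eta),\qquad \lambda=\frac{\tau^2}{3s(1+dM^2)}.$$
Figure 1 gives the two subroutines.

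> **Fit($j$).** Return a function $f:X\to[-1,1]$ with
> $$\|f-y_j\|_A^2\le\min_{|w|\le W}\|\langle w,\Psi\rangle-y_j\|_A^2+\tau^2/s.$$
>
> **Filter.** Let $v(x)=(\hat y(x),\Phi(x,\hat y(x)))$, of dimension $D=k+d$, and let $\Sigma=\mathrm E[\mathbf 1_Avv^{\mathsf T}]$.
> Find a matrix $G$ with $\Sigma+\lambda I\preceq G\preceq\Sigma+3\lambda I$.
> Remove from $A$ every $x$ with $v(x)^{\mathsf T}G^{-1}v(x)>D/\varepsilon'$.

*Fig. 1. Procedures Fit and Filter.*

**Lemma 2.** *Both procedures can be carried out in polynomial time from polynomially many estimates, of inverse polynomial accuracy, of expectations $\mathrm E[\psi(x)]$ and $\mathrm E[\psi(x)\ell]$ with $|\psi|\le1$.*

*Proof.* Up to an additive constant, the objective of Fit is
$$w^{\mathsf T}\mathrm E[\mathbf 1_A\Psi\Psi^{\mathsf T}]\,w-2\big\langle w,\mathrm E[\mathbf 1_A\ell\,\Psi]\big\rangle,$$
where $\ell$ is the label in lesson $j$. Let $N$ be the length of $\Psi$. Estimate all entries to within $\xi$, symmetrically, and add $N\xi I$ to the estimated matrix so that it is positive semidefinite. On $|w|\le W$ the objective changes by $O(NW^2\xi)$.

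Minimize the resulting convex quadratic to within $\xi$. Then clip the values of $\langle w,\Psi\rangle$ to $[-1,1]$, which cannot increase the error, and round them to a grid of spacing $\xi$. A sufficiently small constant multiple of $\tau^2/(sNW^2)$ serves as $\xi$.

For Filter, estimate the entries of $\Sigma$ to within $\lambda/D$ and add $2\lambda I$. ∎

### 3.2. Learning the Whole Program

> **Algorithm Reviewing Learner**
>
> Set $A\leftarrow X$. For $k=1,\dots,s$:
>
> 1. *New lesson.* Form $\Psi$ from $\hat y_1,\dots,\hat y_{k-1}$ and set $\hat y_k\leftarrow\mathrm{Fit}(k)$.
> 2. *Review.* Repeat $T$ times: call Filter, form $\Psi$ from the current $\hat y$, and replace $\hat y$ by $(\mathrm{Fit}(1),\dots,\mathrm{Fit}(k))$.
> 3. Call Filter.
>
> Output the program that answers $\hat y(x)$ for $x\in A$ and "I don't know" otherwise.

*Fig. 2. Algorithm Reviewing Learner.*

The teacher still gives each lesson only once. The learner stores the examples and uses a fresh batch for each estimate.

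**Theorem 1.** *Let the target be an $M$-smooth, $\Lambda$-stable program of size $s$ whose gates are covered by a given $M$-dictionary. Given $s,M,\Lambda$ and $\varepsilon,\delta\in(0,1)$, Algorithm Reviewing Learner runs in time polynomial in $n,s,M,\Lambda,1/\varepsilon$ and $\log(1/\delta)$. For every distribution $\mathbf P$, with probability at least $1-\delta$ its output is $\varepsilon$-reliable and $\varepsilon$-useful.*

The proof needs two lemmas. Fix a round $k$, write $y$ for $y_{\le k}$, and suppress the argument $x$. For $z\in[-1,1]^k$ and $i,j\le k$ define
$$\tilde F_i(z)=z_i-\langle\theta_i,\Phi(x,z)\rangle,\qquad \tilde J_{ij}(z)=\frac{\tilde F_i(z+\eta\mathbf e_j)-\tilde F_i(z)}{\eta}.$$
Each $\tilde F_i$ is within $\tau$ of $F_i$. Each $\tilde J_{ij}$ is within $M\eta/2+2\tau/\eta\le3M\eta$ of $J_{ij}$. Since $sM\le L^2$, condition (2) gives
$$|\tilde F-F|\le L\tau,\qquad \|\tilde J-J\|\le3L^2\eta\le\gamma/2.\tag{3}$$

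The *ideal step* is
$$S(x,z)=z-L^{-2}\,\tilde J(z)^{\mathsf T}\tilde F(z).$$
Each coordinate of $S(x,\hat y(x))$ equals $\langle w,\Psi(x)\rangle$ for a vector $w$ that does not depend on $x$. The absolute values of the coefficients sum to at most $1+dM$ in $\tilde F_i$, and to at most $1+2dM/\eta$ in $\tilde J_{ij}$. Hence $|w|\le W$, and the ideal step is among the functions with which Fit competes.

**Lemma 3.** *If $z\in[-1,1]^k$ and $|z-y|\le\gamma$, then*
$$|S(x,z)-y|\le(1-2\gamma)\,|z-y|+2\tau.$$

*Proof.* Let $h=z-y$ and $J_0=J(x,y)$. Write $F(z)=J_0h+R$, where $|R|\le L|h|^2/2$. Then
$$S(x,z)-y=(I-L^{-2}J_0^{\mathsf T}J_0)h-L^{-2}\Big[J_0^{\mathsf T}R+(\tilde J-J_0)^{\mathsf T}F+\tilde J^{\mathsf T}(\tilde F-F)\Big].$$
By Lemma 1 the singular values of $J_0$ lie in $[1/\Lambda,L]$. So the first term has norm at most $(1-4\gamma)|h|$.

We also have $|F|\le L|h|$, and by (3),
$$\|\tilde J-J_0\|\le\gamma/2+L|h|,\qquad \|\tilde J\|\le2L.$$
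After division by $L^2$, the three bracketed terms therefore have norms at most $\gamma|h|/2$, $\ 3\gamma|h|/2$ and $2\tau$. ∎

**Lemma 4.** *A call to Filter removes probability at most $\varepsilon'$. If $\|\hat y-y\|_A\le\beta$ before the call, then $|\hat y(x)-y(x)|\le\rho$ for every $x$ that remains in $A$.*

*Proof.* We have $\mathrm E[\mathbf 1_A\,v^{\mathsf T}G^{-1}v]=\operatorname{tr}(G^{-1}\Sigma)\le D$. The first claim follows from Markov's inequality.

For the second, let $A$ denote the set before the call, and evaluate $F$ and $\tilde F$ at $\hat y(x)$. If $x$ remains, then for every vector $u$ the Cauchy–Schwarz inequality gives
$$\langle u,v(x)\rangle^2\le\frac D{\varepsilon'}\,u^{\mathsf T}Gu\le\frac D{\varepsilon'}\Big(\|\langle u,v\rangle\|_A^2+3\lambda|u|^2\Big).$$
Take $u=(\mathbf e_i,-\theta_i)$, so that $\langle u,v\rangle=\tilde F_i$ and $|u|^2\le1+dM^2$. Summing over $i$,
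$$|\tilde F|^2\le\frac D{\varepsilon'}\big(\|\tilde F\|_A^2+\tau^2\big)\quad\text{at }x.$$
Now $\|\tilde F\|_A\le L\beta+L\tau$ by (3). Also $\beta\ge3\tau$ and $D\le(s+M)/\tau\le L^2/\tau$. Therefore, at $x$,
$$|F|\le\sqrt{D/\varepsilon'}\,(L\beta+3L\tau)\le\frac{2L^2\beta}{\sqrt{\tau\varepsilon'}}=\frac{12L^3\eta}{\gamma\sqrt{\varepsilon'}}\le\frac\rho\Lambda.$$
Stability completes the proof. ∎

*Proof of Theorem 1.* The variables whose means are needed in Lemma 2 have variance at most $M$. Estimate each by a median of means from a fresh batch. With polynomially many examples, all estimates are accurate with probability at least $1-\delta$. Assume that they are.

Call $\|\hat y-y\|_A$ the *error*. Shrinking $A$ cannot increase it. We show by induction that the error is at most $\alpha$ after step 2 of every round. Before round 1 it is zero.

In step 1 of round $k$, the function $\langle\theta_k,\Phi(x,\hat y(x))\rangle$ is available to Fit, and its distance from $y_k$ is at most $M\alpha+\tau$. So after this step the error is at most
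$$\alpha+M\alpha+2\tau\le\beta.$$

Consider an iteration of step 2 that begins with error $E\le\beta$. By Lemma 4, after filtering, every $x\in A$ satisfies the hypothesis of Lemma 3. Thus
$$\|S(\cdot,\hat y)-y\|_A\le(1-2\gamma)E+2\tau.$$
Sum the guarantees of $\mathrm{Fit}(1),\dots,\mathrm{Fit}(k)$, comparing each with the corresponding coordinate of the ideal step. The new error $E'$ satisfies $E'^2\le\|S(\cdot,\hat y)-y\|_A^2+\tau^2$, and so
$$E'\le(1-2\gamma)E+3\tau.$$
This is again at most $\beta$, since $2\gamma\beta=12L\tau$. After $T$ iterations the error is at most
$$e^{-2\gamma T}\beta+\frac{3\tau}{2\gamma}\le\frac\alpha4+\frac{3\alpha}4=\alpha,$$
which completes the induction.

By Lemma 4, after the last call to Filter we have $|\hat y(x)-y(x)|\le\rho\le\varepsilon$ for every $x\in A$. This includes instances outside the support of $\mathbf P$. There are $s(T+1)$ calls to Filter, so together they remove probability at most $\varepsilon$.

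To evaluate $\hat y(x)$ and test $x\in A$, run through the stored fits and filters in order. There are polynomially many stages, each of polynomial size. The rounding in Fit keeps all numbers of polynomial length. ∎

The proof uses the data only through Lemma 2. It therefore also tolerates a systematic bias in the labels, if the bias is below a suitable inverse polynomial.

### 3.3. ReLU Networks Away from the Corner

For $\sigma(t)=\max(t,0)$, the learner can say "I don't know" whenever a neuron is close to its corner.

**Corollary 1.** *Consider a ReLU network with coefficients bounded by $B$ and with $\|J(x,y(x))^{-1}\|\le\kappa$ for all $x$, where we set $\sigma'(0)=0$. For every $\omega\in(0,1)$ there is a learner with running time $\mathrm{poly}(n,s,B,\kappa,1/\omega,1/\varepsilon,\log(1/\delta))$ whose output, with probability $1-\delta$, is $\varepsilon$-reliable and says "I don't know" with probability at most*
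$$\varepsilon+\mathbf P\big(\min_i|y_i(x)|\le3\omega\big).$$

*Proof.* Let $\tilde\sigma$ agree with $\sigma$ outside $(-\omega/2,\omega/2)$ and have a $(1/\omega)$-Lipschitz derivative. Run the algorithm for $\tilde\sigma$-networks with accuracy $\min(\varepsilon,\omega)$ and with the $\Lambda$ of Lemma 1. At the end of round $k$, also remove every $x$ with $|\hat y_k(x)|\le2\omega$.

Inductively, during round $k$ each $x\in A$ has $|y_j(x)|>\omega$ for all $j<k$. At such an $x$, replacing $\sigma$ by $\tilde\sigma$ changes neither the first $k$ values nor their Jacobian. Lemma 1 then gives (1) for this $x$ and $k$. The analysis of round $k$ involves no other instances or gates, so it applies unchanged.

It follows that $|\hat y_k-y_k|\le\omega$ on $A$ after step 3. The extra removal thus keeps only instances with $|y_k|>\omega$, and removes only instances with $|y_k|\le3\omega$. ∎

## 4. Lower Bounds

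We now examine the three ingredients of Theorem 1: review, stability and smoothness. Throughout this section $\mathbf P$ is uniform on a boolean cube and labels are $\pm1$.

### 4.1. Review

A *statistical query* [14] names a lesson and a function $\psi(x,\ell)\in[-1,1]$. It is answered by $\mathrm E[\psi(x,\ell)]$, up to a given tolerance. A new *pass* begins whenever a query names an earlier lesson than the preceding query did.

The noise-tolerant procedures of [17] use only disagreement rates on filtered examples, and they make one pass. By Lemma 2, our algorithm is a statistical query learner that makes polynomially many.

**Theorem 2.** *For all $n,r\ge1$ there is a family of $2s$-stable programs on $\{\pm1\}^n$, of size $s=O(n^2r)$ and with $y_s\in\{\pm1\}$, whose gates are two-input polynomials of degree at most two with bounded coefficients, and which has the following property.*

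*Let a learner make at most $2^{n/4}$ statistical queries of tolerance $2^{-n/4}$ in at most $r$ passes, and output $f:X\to[-1,1]$. Then for some program in the family and some valid way of answering, $|\mathrm E[fy_s]|\le2^{-n/4}$ with probability at least $1-2^{1-n/4}$.*

Take $n=\lceil\log^2r\rceil$. A learner with polynomially many queries of inverse polynomial tolerance then needs $\Omega(s/\log^4s)$ passes, however much it computes. The same family satisfies the hypotheses of Theorem 1.

*Proof.* For $U\subseteq\{1,\dots,n\}$ let $\chi_U=\prod_{j\in U}x_j$. A *chain by $V$* is a sequence of $n$ gates. Its $j$th gate multiplies the preceding value by $x_j$ if $j\in V$, and copies it otherwise. If a chain by $U\triangle U'$ starts at $a\chi_U$, then its $j$th value is $a\chi_Z$, where $Z$ agrees with $U'$ in the first $j$ positions and with $U$ in the rest.

Choose independent uniform sets $U_1,\dots,U_{n+1}$ and $K_{p,t}$ for $1\le p\le n$ and $1\le t\le r$. Put
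$$K_{p,0}=\emptyset,\qquad K_{p,r+1}=U_p,\qquad a_p=2^{p-1-n}.$$
The program begins with the constant $a_1$ and a chain by $U_1$, ending in a gate $h_1$. For $p=1,\dots,n$, level $p$ then consists of the following parts, in this order.

1. A chain from $h_p$ by $U_p\triangle U_{p+1}$, ending in $u$.
2. Starting again from $h_p$, consecutive *blocks* numbered $t=r+1,r,\dots,1$. Block $t$ is a chain by $K_{p,t}\triangle K_{p,t-1}$. The last block ends in $v$.
3. The gate $a_p-v$, followed by a chain by $U_{p+1}$, ending in $w$.
4. The gate $h_{p+1}=2(u+w)$.

Whatever value is supplied for $h_p$, we have $u=v\chi_{U_{p+1}}$ and $w=(a_p-v)\chi_{U_{p+1}}$. Hence
$$h_{p+1}=a_{p+1}\chi_{U_{p+1}}\quad\text{regardless of }h_p.\tag{4}$$
In the true run $v=a_p$, all gates of part 3 are zero, and $y_s=h_{n+1}=\chi_{U_{n+1}}$.

By (4), a perturbation of one gate is doubled at most once before it cancels. So the entries of $J^{-1}$ have absolute value at most $2$. Since $F$ is affine in $z$, the program is $2s$-stable.

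Write a query as $\psi_0(x)+\ell\psi_1(x)$, where $|\psi_1|\le1$. Its true value in lesson $i$ is $\mathrm E[\psi_0]+\mathrm E[\psi_1y_i]$. Consider the following rule for answering. During pass $t$, give the true value if the lesson belongs to a block numbered at most $t$, and give $\mathrm E[\psi_0]$ otherwise.

The second kind of answer is valid for part 3. It is also valid for the initial gates, whose values have magnitude $2^{-n}$. In every other case $y_i=a\chi_Z$ with $|a|\le1$, and we claim that $Z$ is uniform and independent of all earlier answers under the rule.

Those answers involve no $U_p$ and no $K_{p,t'}$ with $t'>t$. This settles parts 1 and 4 and the blocks numbered above $t+1$. Block $t+1$ of level $p$ involves $K_{p,t}$ as well. But that set can first affect an answer when pass $t$ reaches block $t$ of level $p$, which comes later in the order. The claim follows.

By Parseval's identity, as in [3], the probability that $|\mathrm E[\psi_1\chi_Z]|>2^{-n/4}$ is at most $2^{-n/2}$. The same bound applies to $f$ and $\chi_{U_{n+1}}$. So, except with probability $(2^{n/4}+1)2^{-n/2}\le2^{1-n/4}$, all answers are valid and $f$ has the stated small correlation.

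Let the actual oracle follow the rule whenever the rule is valid. Averaging over the secret sets gives a fixed program. ∎

### 4.2. Stability

For the rest of this section, assume that one-way functions exist. Then there is a pseudorandom function family $f_k:\{0,1\}^n\to\{0,1\}$ with keys $k\in\{0,1\}^n$ [10, 11]. Fix a circuit $C$ for it with $R=\mathrm{poly}(n)$ wires. Its inputs are the bits of $x$, the bits of $k$ and the constant $1$. Each of its gates is a NAND of two distinct wires.

It is easy to see that the dependence on $\Lambda$ in Theorem 1 cannot be removed. Evaluate $C$ with bits represented by $0$ and $a=2^{-n}$. A NAND is a product, followed by $n$ doublings and a subtraction from $a$. At the end, double the output $n$ times.

All these gates are smooth and have at most two inputs. Before the final doublings every value is at most $2^{-n}$, so the labels are statistically indistinguishable from fair coins. The remaining lessons depend only on $f_k(x)$. A learner running in time $\mathrm{poly}(n,s)$ would therefore predict $f_k$.

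### 4.3. Smoothness

The program just described is extremely unstable. A single corner in the activation lets us hide the same function in a stable network.

**Theorem 3.** *Assume one-way functions exist. Let $\sigma$ be continuous on $[-2,2]$ and $C^2$ on each of $[-2,0]$ and $[0,2]$, with $\sigma'(0-)\ne\sigma'(0+)$. There is a distribution over $\sigma$-networks on $\{0,1\}^n$, with $y_s\in\{0,1\}$ and with size, coefficients and stability constant bounded by $\mathrm{poly}(n)$, for which the following holds. No polynomial-time learner, drawing one-bit examples from any lessons in any order, predicts $y_s$ on a fresh uniform instance with non-negligible advantage.*

The network is built in levels of doubling amplitude. The lowest level is hidden by the noise, and each level supplies pseudorandom masks that hide the next.

We begin with the masking. The lemma below is the one-probe case of private circuits [12], using the gate of Trichina [19].

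**Lemma 5.** *There is a polynomial-size circuit $C_k^*(x,\mu)$ of AND, XOR, copy and NOT gates that outputs $f_k(x)$ for every $\mu\in\{0,1\}^R$. The key affects only whether certain one-input gates copy or negate. For fixed $x,k$ and uniform $\mu$, every one-input gate has a uniform value, and the input pair of every two-input gate has a distribution that can be sampled efficiently from $x$ and $f_k(x)$.*

*Proof.* For each wire $w$ of $C$, with value $b_w$, compute $\bar b_w=b_w\oplus\mu_w$. For a bit of $x$ this is one XOR. For a key bit or the constant it is a copy or a negation of $\mu_w$. If $w$ is the NAND of wires $i$ and $j$, evaluate
$$\bar b_w=\neg\mu_w\oplus\bar b_i\bar b_j\oplus\bar b_i\mu_j\oplus\mu_i\bar b_j\oplus\mu_i\mu_j$$
from left to right. Finally, XOR the masked output with its mask.

Each AND has two independent uniform inputs. In each displayed XOR, the right input is an AND of two uniform bits. The left input is uniform and independent of it, because the left input alone involves $\mu_w$. The remaining input pairs are $(x_i,\mu_w)$ and $(f_k(x)\oplus\mu_w,\mu_w)$. ∎

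*Proof of Theorem 3.* We first build a program of affine gates and two-input min and max gates, and then convert it to a $\sigma$-network.

*One level.* A level of amplitude $a$ has real inputs $m_1,\dots,m_R$ and independent uniform keys $k_1,\dots,k_R$. In the true run each $m_w$ is $0$ or $a$. The level computes the following.

1. Cleaned masks $c_w=\min(a,\max(0,3m_w-a))$.
2. An alarm $e=\min\big(a,\max\big(0,\,3\max_w\min(m_w,a-m_w)\big)\big)$.
3. For each $j\le R$, the output $u_j$ of a *masked copy*. This is $C^*_{k_j}$ on inputs $ax_i$ and masks $c_w$. AND is $\min$, NOT is $t\mapsto a-t$, and the XOR of $t,t'$ is $\max(\min(t,a-t'),\min(a-t,t'))$.
4. For each $j\le R$, the output $v_j$ of a *spare copy*. This is $C$ with key $k_j$ and with bits represented by $0$ and $e$. The inputs are $\min(e,ax_i)$, a key bit or constant $b$ is $be$, and the NAND of $t,t'$ is $e-\min(t,t')$.
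5. The outputs $m'_j=2\big(v_j+\min(u_j,a-e)\big)$.

We claim that
$$m'_j=2a\,f_{k_j}(x)\quad\text{for all real }m_1,\dots,m_R.\tag{5}$$
We always have $e\in[0,a]$, $\ u_j\in[0,a]$ and $v_j=ef_{k_j}(x)$. If $e=a$, this gives (5). If $e<a$, then each $m_w$ is below $a/3$ or above $2a/3$. In that case each $c_w$ is $0$ or $a$, so $u_j=af_{k_j}(x)$, and (5) again follows.

In the true run $e=0$, so the spare copy carries only zeros.

Stack $n$ levels with amplitudes $a_p=2^{p-n}a_n$, where $a_n$ is chosen below. The outputs of each level are the inputs of the next, and the inputs of level 1 are zero.

*Stability of the stack.* Let $N=\mathrm{poly}(n)$ be the number of gates in a level. Compare an exact evaluation of a level with one whose inputs differ by at most $\Delta$ and which errs by at most $\nu$ at each gate.

Min, max, copy and negation do not expand the maximum norm. So the values in parts 1–3 differ by $O(\Delta+N\nu)$. Each NAND in part 4 adds at most the error of $e$ plus $2\nu$. Hence all values differ by at most $\Gamma(\Delta+\nu)$, where $\Gamma=O(N^2)$ does not depend on $a$.

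Now let every gate of the stack err by at most $\nu$. Compare each level with its exact evaluation on the inputs it actually received. By (5), its outputs are within $\Gamma\nu$ of their true values. A second comparison, with the true run and $\Delta=\Gamma\nu$, shows that
$$\text{every gate is within }\Lambda_1\nu\text{ of its true value},\qquad\Lambda_1=\Gamma(\Gamma+1).\tag{6}$$
The same holds for any initial segment of the stack.

*Conversion to a $\sigma$-network.* The minimum and maximum of $t_1,t_2$ are $(t_1+t_2\mp|t_1-t_2|)/2$. By inspection of parts 1–5, in the true run each such difference $t_1-t_2$ lies in the grid $\{0,\pm a,\pm2a\}$. So we want a substitute for $|t|$ that is exact on this grid. Put
$$q(t)=\frac{\sigma(t)+\sigma(-t)-2\sigma(0)}{\sigma'(0+)-\sigma'(0-)}.$$
Then $q(t)-|t|$ vanishes at $0$ and has derivative $O(|t|)$.

The matrix $(|i-j|)_{-2\le i,j\le2}$ is nonsingular, and the matrix $(q((i-j)a)/a)$ differs from it by $O(a)$. For small $a$ there are therefore coefficients $\zeta_0=1+O(a)$ and $\zeta_j=O(a)$ for $j\ne0$ such that
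$$q_a(t)=\sum_{j=-2}^{2}\zeta_j\,q(t-ja)$$
equals $|t|$ on the grid. The Lipschitz function $q_a(t)-|t|$ has derivative $O(a+|t|)$ almost everywhere. Thus, within distance $\Delta\le1$ of the grid,
$$\big|q_a(t)-|t|\big|=O\big((a+\Delta)\Delta\big).\tag{7}$$

Replace $|t_1-t_2|$ by $q_a(t_1-t_2)$ in each min and max gate, inserting ten auxiliary gates with values $\pm(t_1-t_2-ja)$. The result is a $\sigma$-network with bounded coefficients, and the true values of the original gates are unchanged.

We check that it is stable. Suppose that all residuals in an initial segment are at most $\nu$. If the inputs of an original gate are within $\Delta\le1/2$ of their true values, then by (7) and the Lipschitz property of $\sigma$, its residual as a gate of the min–max program is at most
$$c\nu+c(a_n+\Delta)\Delta.$$
Here $c$ is a sufficiently large constant depending only on $\sigma$.

Let $a_n$ be the largest power of two not exceeding $1/(4c\Lambda_1)$. Suppose $\nu\le1/(8c^2\Lambda_1^2)$, and take $\Delta=2c\Lambda_1\nu$. Then the displayed bound is at most $2c\nu$. Induction along the gates, using (6), shows that every original gate is within $\Delta$ of its true value. Every auxiliary gate is then within $2\Delta+\nu$.

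For larger $\nu$, use the trivial bound of $3$ on each deviation. In both cases the deviations are at most $\mathrm{poly}(n)\,\nu$.

Finally, let $y_s$ be the first output of level $n$ divided by $2a_n$. This costs one more polynomial factor. The network is $\mathrm{poly}(n)$-stable, and its true values lie in $[-1,1]$.

*The lessons do not help.* Suppose a level receives $m=a\mu$ with $\mu$ uniform. Then the value of any one of its gates can be sampled from $x$ and the outputs of the level, without the keys:

- Parts 1 and 2 use no key.
- Part 3 is covered by Lemma 5. Every internal or auxiliary gate of an AND or an XOR is a fixed function of its input pair.
- The values in part 4 depend only on $x$, since $e=0$.
- The values in part 5 depend only on the outputs.

Call this procedure the *sampler*.

Define an experiment $H_p$ as follows. The output functions of levels $1,\dots,p$ are replaced by independent random functions. Examples from level 1 get fair coins as labels, and examples from levels $2,\dots,p$ are labeled using the sampler. All later gates, and the true test label, are evaluated as usual from the outputs of level $p$.

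The values in level 1 are $O(2^{-n})$, so replacing their labels by coins changes the real experiment negligibly. After that change, the keys of level 1 are used only to evaluate the functions $f_{k_j}$. By pseudorandomness, the real experiment is indistinguishable from $H_1$.

Next consider $H_{p-1}$. Except with negligible probability, all instances drawn are distinct, including the test instance. Each example therefore gives level $p$ a fresh uniform $\mu$. An example from level $p$ reveals just one label, and its $\mu$ is used nowhere else. So labeling these examples with the sampler changes the experiment negligibly. The keys of level $p$ are then used only to evaluate the $f_{k_j}$, and pseudorandomness takes us to $H_p$.

This is an efficiently samplable sequence of hybrids over $nR$ keys. Hence the real experiment is indistinguishable from $H_n$. In $H_n$ the test label is the value of a random function at a new point, and it cannot be predicted. ∎

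Combining Theorems 1 and 3 gives a complete answer for activations of this kind.

**Corollary 2.** *Assume one-way functions exist. Let $\sigma$ be continuous, computable in polynomial time, and $C^2$ on each of $[-2,0]$ and $[0,2]$. Then $\Lambda$-stable $\sigma$-networks with coefficients bounded by $B$ can be learned from one-bit lessons, under all distributions, in time $\mathrm{poly}(n,s,B,\Lambda,1/\varepsilon,\log(1/\delta))$ if and only if $\sigma$ is differentiable at $0$.*

*Proof.* If $\sigma$ is differentiable at $0$, then $\sigma'$ is Lipschitz and Theorem 1 applies. Otherwise Theorem 3 applies. ∎

Thus tanh, softplus, GELU and the squared ReLU fall on one side, and ReLU, leaky ReLU and the absolute value on the other. The hard networks have neurons at or near the corner at every small scale, so there is no conflict with Corollary 1.

## 5. Summary and Conclusions

Teaching one subconcept per lesson extends from boolean circuits to smooth, stable numerical programs of any depth, even when each example carries a single noisy bit. Two kinds of error have to be controlled. Rare large errors are handled by saying "I don't know," as Rivest and Sloan proposed. Small errors that occur everywhere are handled by review, which restores a fixed precision after each lesson.

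A statistical query learner cannot do without review. If one-way functions exist, no efficient learner can do without the assumptions of stability and smoothness.

We have not optimized the polynomial in Theorem 1, and its degree is large. It remains open whether the number of passes can be brought close to the bound of Theorem 2, and whether a learner can output a network of the teacher's own size.
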